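\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}[1]{$(\mathcal{H}_C^{#1})$}
\newcommand{\Hf}{$(\mathcal{H}^f)$}
\newcommand{\Hg}{$(\mathcal{H}^g)$}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Well-posedness for Volterra sweeping processes\\ with relatively bounded retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
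In this paper, we characterize the prox-regular moving sets in a Hilbert space for which the Volterra sweeping process is well posed, in the class of functions of bounded variation, under every monotone change of time. Apart from right lower semicontinuity, the condition is that the retraction of the set along a chain of feasible points be locally bounded by a constant plus a fraction of the length of the chain. It contains both bounded retraction and the interior cone condition. A uniform version of it gives global existence and continuous dependence on all the data. As an application, we show that in finite dimension a continuously moving set may retract arbitrarily if its expansion is bounded, and that this fails in every infinite-dimensional Hilbert space.
\end{abstract}

\section{Introduction}

Let $\H$ be a real Hilbert space. The sweeping process of J.J.~Moreau \cite{Moreau} describes a point that is confined to a moving closed subset of $\H$ and is pushed in a normal direction when the constraint is active. It originates in elastoplasticity and is now a standard model for evolutions with unilateral constraints (see, e.g., \cite{MM}).

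We study its version with memory on an interval $I=[T_0,T]$:
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in -N_{C(t)}(x(t))+f(t,x(t))+\int_{T_0}^t g(t,s,x(s))\,ds,\\
x(T_0)&=x_0\in C(T_0),
\end{aligned}
\right.
\end{equation}
where the sets $C(t)$ are $\rho$-uniformly prox-regular. The model goes back to Brenier, Gangbo, Savar\'e and Westdickenberg \cite{BGSW}. Colombo and Kozaily \cite{CK} solved a special case, and Bouach, Haddad and Thibault \cite{BHT1,BHT2} treated prox-regular sets with absolutely continuous, possibly truncated, variation. Vilches \cite[Theorems~4.1 and~5.1]{Vilches} proved existence, uniqueness, explicit bounds and continuous dependence under the assumption
\begin{equation}\label{classical}
C(t)\subset C(s)+|v(t)-v(s)|\,\B\quad\text{for all } s,t\in I,
\end{equation}
with $v$ absolutely continuous. Later papers allow history-dependent \cite{GTV} or multivalued \cite{HGT,JNV1,JNV2} perturbations. Our concern is assumption \eqref{classical}.

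For processes without memory, there are two established ways of relaxing \eqref{classical}. The first keeps only the inclusion for $t\le s$, which bounds the \emph{retraction} of the set, and allows jumps (see Moreau \cite{Moreau} and Recupero \cite{Rec}, and also \cite{ET}). The second drops every bound on the variation in exchange for an interior ball or cone condition (see \cite{MM,CMM,KMR} and, most recently, \cite{RS,GKV}). Neither applies to a set with empty interior and infinite retraction. For the unperturbed process, the length of orbits has also been studied through desingularization \cite{DD,DT} and, for decreasing convex sets, through self-contracted curves \cite{MP,DDDL}.

In this paper, we replace \eqref{classical} by right lower semicontinuity and the local inequality
\begin{equation}\label{RBR}
\sum_{i=1}^m d_{C(t_i)}(y_{i-1})\le A+\theta\sum_{i=1}^m\|y_i-y_{i-1}\|
\qquad\text{for } t_0\le\dots\le t_m \text{ and } y_i\in C(t_i),
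\end{equation}
with some $\theta<1$. Bounded retraction gives \eqref{RBR} with $\theta=0$, while every moving set satisfies it with $\theta=1$. We prove that these two conditions make \eqref{SP} well posed (Theorem~\ref{Existence}), a result that contains \cite[Theorem~4.1]{Vilches}. We also prove that they are \emph{necessary} if well-posedness is to hold under every nondecreasing right-continuous change of time (Theorem~\ref{Necessity}). Both classes above give instances of \eqref{RBR}, and so do sets that lie in neither. In particular, for a continuously moving set in finite dimension, it is enough to keep the \emph{other} half of \eqref{classical}, the inclusion for $s\le t$ (Corollary~\ref{Concrete}). To our knowledge, the characterization and this last result are new even for $g\equiv0$.

Section~\ref{sec-prel} collects preliminaries, and Section~\ref{sec-ineq} contains two auxiliary inequalities. Sufficiency and necessity are proved in Section~\ref{sec-main}, and continuous dependence in Section~\ref{sec-dep}. In Section~\ref{sec-app}, we apply the theory to sets of infinite retraction.

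\section{Mathematical Preliminaries}\label{sec-prel}

We write $\B$ for the closed unit ball of $\H$ and $\B[x,r]:=x+r\B$. The distance to a set $S$ is denoted by $d_S$ or $\dist(\cdot,S)$, and $\exc(S,S'):=\sup_{x\in S}d_{S'}(x)$ is the excess of $S$ over $S'$. Measurable means strongly measurable.

The proximal normal cone $N_S(x)$ at $x\in S$ consists of the vectors $n$ for which $\langle n,y-x\rangle\le c\|y-x\|^2$ for some $c\ge0$ and all $y\in S$. It is empty for $x\notin S$.

\begin{definition}
Let $\rho\in\,]0,+\infty]$, with $1/\infty:=0$. A nonempty closed set $S$ is \emph{$\rho$-uniformly prox-regular} if $\langle n,y-x\rangle\le\frac{\|n\|}{2\rho}\|y-x\|^2$ whenever $x,y\in S$ and $n\in N_S(x)$.
\end{definition}

The next properties can be found in \cite{PRT,CT}.

\begin{proposition}\label{prox}
Let $S$ be $\rho$-uniformly prox-regular.
\begin{itemize}
\item[(a)] For $x\in S$, the cone $N_S(x)$ is closed and convex.
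\item[(b)] Each $y$ with $d_S(y)<\rho$ has a unique nearest point $\proj_S(y)$, and $y-\proj_S(y)\in N_S(\proj_S(y))$. The map $\proj_S$ is $2$-Lipschitz on $\{d_S<\rho/2\}$.
\item[(c)] If $n\in N_S(x)$ and $\|n\|<\rho$, then $x=\proj_S(x+n)$.
\end{itemize}
\end{proposition}

\begin{Lemma}
If $S$ is $\rho$-uniformly prox-regular, $n\in N_S(x)$ and $y\in\H$, then
\begin{equation}\label{P}
\langle n,y-x\rangle\le\|n\|\Big(d_S(y)+\frac{(\|y-x\|+d_S(y))^2}{2\rho}\Big)\le\|n\|\Big(d_S(y)+\frac2\rho\|y-x\|^2\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Apply the definition to points $y'\in S$ with $\|y-y'\|\to d_S(y)$. Then use $d_S(y)\le\|y-x\|$.
\end{proof}

If $w\colon[a,b]\to\H$ is right-continuous and of bounded variation, $dw$ denotes its differential measure on $]a,b]$ and $|dw|$ the total variation measure. Thus $\var(w;[a,b])=|dw|(]a,b])$. We recall three standard facts.

\begin{proposition}\label{BV}
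Let $w$ be as above and let $\nu$ be a finite positive Borel measure on $[a,b]$.
\begin{itemize}
\item[(a)] One has $\|w(t)\|^2\le\|w(a)\|^2+2\int_{]a,t]}\langle w,dw\rangle$.
\item[(b)] If $dw=\zeta\nu$, then $\zeta(t)=\lim_{s\downarrow t}dw([t,s])/\nu([t,s])$ for $\nu$-a.e.\ $t\in\,]a,b[$.
\item[(c)] If $U\colon[a,b]\to\R_+$ is nondecreasing and $U(t)\le\alpha+\int_{]a,t]}U(s-)\,d\nu(s)$ for all $t$, then $U(b)\le\alpha\exp\nu(]a,b])$.
\end{itemize}
\end{proposition}
For (a) and (b), see \cite{MV,MM}. Assertion (c) is Gronwall's inequality for measures. It follows by iteration, since $\{a<s_1<\dots<s_j\le b\}$ has product measure at most $\nu(]a,b])^j/j!$.

\begin{definition}
Let $C\colon[a,b]\rightrightarrows\H$ have $\rho$-uniformly prox-regular values and let $h\in L^1([a,b];\H)$. A \emph{path of $C$ with forcing $h$} is a right-continuous map $x\colon[a,b]\to\H$ of bounded variation, with jumps of norm less than $\rho$, whose \emph{reaction} $k(t):=x(a)+\int_a^th(s)\,ds-x(t)$ satisfies
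$$
\frac{dk}{|dk|}(t)\in N_{C(t)}(x(t))\quad\text{for $|dk|$-a.e. } t.
$$
The path is \emph{feasible} if $x(t)\in C(t)$ for all $t$.
\end{definition}

Every constant map is a path with zero forcing and zero reaction. An absolutely continuous selection of $C$ is a path exactly when $\dot x(t)\in-N_{C(t)}(x(t))+h(t)$ a.e. By Proposition~\ref{prox}(c), a feasible path satisfies
\begin{equation}\label{jump}
\|x(t)-x(t-)\|=d_{C(t)}(x(t-)).
\end{equation}
Only finitely many jumps of a path exceed $\rho/2$, so all of them are at most $q\rho$ for some $q<1$.

\section{Comparison and length inequalities}\label{sec-ineq}

The first tool is an estimate of the type used by Tanaka \cite{Tanaka} and Saisho \cite{Saisho} for the Skorokhod problem. We need a form that allows jumps and requires no regularity of the sets in time.

\begin{Theorem}[Comparison inequality]\label{Comparison}
For each $q\in\,]0,1[$ there is $c=c(q)\ge1$ with the following property. For $i=1,2$, let $C_i$ have $\rho$-uniformly prox-regular values, and let $x_i$ be a path of $C_i$ on $[a,b]$ with forcing $h_i$, reaction $k_i$ and jumps at most $q\rho$. Let $V$ and $\varepsilon\le\rho$ be real numbers such that
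$$
\var(k_1;[a,b])+\var(k_2;[a,b])\le V,\qquad \max\{d_{C_1(t)}(x_2(t)),d_{C_2(t)}(x_1(t))\}\le\varepsilon\ \text{ for all } t.
$$
Then
$$
\sup_{[a,b]}\|x_1-x_2\|\le c\,e^{cV/\rho}\Big(\|x_1(a)-x_2(a)\|+\|h_1-h_2\|_{L^1}+\sqrt{\varepsilon V}\Big).
$$
\end{Theorem}
\begin{proof}
Put $w:=x_1-x_2$, $W(t):=\sup_{[a,t]}\|w\|$ and $\nu:=|dk_1|+|dk_2|$. Since $dw=(h_1-h_2)dt-dk_1+dk_2$, Proposition~\ref{BV}(a) and \eqref{P} give
\begin{equation}\label{energy}
W(t)^2\le\|w(a)\|^2+2W(t)\|h_1-h_2\|_{L^1}+2\varepsilon V+\frac4\rho\int_{]a,t]}\|w\|^2d\nu .
\end{equation}
This suffices if $\rho=\infty$. Otherwise, we apply the first inequality in \eqref{P} to the jumps of $k_1$ and $k_2$ at $t$. As $\nu(\{t\})\le2q\rho$, we get
$$
\langle w(t),w(t)-w(t-)\rangle\le2\rho\varepsilon+q(\|w(t)\|+\varepsilon)^2 .
$$
Since $\varepsilon^2\le\rho\varepsilon$, it follows that $(1-q)\|w(t)\|^2\le(\|w(t-)\|+2\varepsilon)\|w(t)\|+3\rho\varepsilon$. Hence
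$$
\|w(t)\|^2\le c_1(\|w(t-)\|^2+\rho\varepsilon)\quad\text{for all } t\in\,]a,b],
$$
where $c_1$ depends only on $q$. Inserting this in \eqref{energy} and using Young's inequality, we obtain
$$
W(t)^2\le2\|w(a)\|^2+4\|h_1-h_2\|_{L^1}^2+(4+8c_1)\varepsilon V+\frac{8c_1}\rho\int_{]a,t]}W(s-)^2d\nu(s).
$$
Proposition~\ref{BV}(c) concludes the proof.
\end{proof}

In particular, a feasible path is determined by its initial value and its forcing.

The second tool is used only in Section~\ref{sec-app}. Its hypothesis is a discrete form of the $\lambda$-cone property of Daniilidis, Deville and Durand-Cartagena \cite{DDD}. The angle estimate and the use of Carath\'eodory's theorem and of a finite net come from their treatment of $\lambda$-curves \cite[Proposition~2.4, Lemma~3.1 and Theorem~3.5]{DDD}. An induction reduces our situation to theirs.

\begin{Lemma}[Length inequality]\label{Length}
Let $X\ne\{0\}$ be a finite-dimensional Euclidean space. There are $\lambda\in\,]0,1]$ and $M\ge8$, depending only on $\dim X$, such that any $w_0,\dots,w_m\in X$ with
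\begin{equation}\label{cone}
\langle w_{i-1}-w_i,w_j-w_i\rangle\le\lambda\|w_{i-1}-w_i\|\,\|w_j-w_i\|\quad\text{for } 1\le i<j\le m
\end{equation}
satisfy $\sum_{i=1}^m\|w_i-w_{i-1}\|\le M\|w_m-w_0\|$.
\end{Lemma}
\begin{proof}
Let $\delta:=1/(2\dim X+2)$ and $\eta:=\sqrt\delta/2$. Fix a finite $\eta$-net $\Xi$ of the unit sphere, and put $M:=2\#\Xi/\eta$ and $\lambda:=\delta/M$. Write $L(i,j):=\sum_{i<l\le j}\|w_l-w_{l-1}\|$. By \eqref{cone}, $\|w_l-w_i\|\le\|w_l-w_{i-1}\|+\lambda\|w_i-w_{i-1}\|$ for $1\le i\le l$. Hence
\begin{equation}\label{almost}
\|w_l-w_j\|\le\|w_l-w_i\|+\lambda L(i,j)\quad\text{for } 0\le i\le j\le l.
\end{equation}

We argue by induction on $m$, the case $m=1$ being clear. For $1\le i<j<l\le m$, the induction hypothesis and \eqref{almost} give $\|w_l-w_j\|\le\|w_l-w_i\|+\delta\|w_j-w_i\|$. Squaring, we find
$$
\langle w_j-w_i,w_l-w_i\rangle\ge-\delta\|w_j-w_i\|\,\|w_l-w_i\|.
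$$
Fix $i\ge1$ with $w_i\ne w_{i-1}$. Let $\Sigma$ consist of the normalizations of $w_i-w_{i-1}$ and of the nonzero vectors $w_j-w_i$ with $j>i$. By the last inequality and \eqref{cone}, all inner products in $\Sigma$ are at least $-\delta$. The element $p$ of least norm in the convex hull of $\Sigma$ is a convex combination of at most $\dim X+1$ elements of $\Sigma$. Thus $\|p\|^2\ge(\dim X+1)^{-1}-\delta=\delta$. Moreover, $\langle p,\cdot\rangle\ge\|p\|^2$ on $\Sigma$. Choosing $\xi_i\in\Xi$ within distance $\eta$ of $p/\|p\|$, we get
$$
\langle\xi_i,w_i-w_{i-1}\rangle\ge\eta\|w_i-w_{i-1}\|\quad\text{and}\quad\langle\xi_i,w_j-w_i\rangle\ge0\ \text{ for } j\ge i.
$$
Let $\xi$ be one of the chosen directions and let $i_1$ be the first index with $\xi_{i_1}=\xi$. Telescoping and \eqref{almost} give
$$
\eta\sum_{i\colon\xi_i=\xi}\|w_i-w_{i-1}\|\le\langle\xi,w_m-w_{i_1-1}\rangle\le\|w_m-w_0\|+\lambda L(0,m).
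$$
Summing over $\xi$ yields $L(0,m)\le\frac M2\|w_m-w_0\|+\frac\delta2L(0,m)$, which closes the induction.
\end{proof}

\section{Volterra sweeping processes with relatively bounded retraction}\label{sec-main}

In this section, we prove the well-posedness of \eqref{SP} and then show that our assumptions on the motion are necessary.

\begin{definition}
A \emph{chain} is a finite sequence $(t_i,y_i)_{i=0}^m$ with $t_0\le\dots\le t_m$ in $I$ and $y_i\in C(t_i)$. Given $\theta\in[0,1[$ and $A\ge0$, a set $U\subset\R\times\H$ is \emph{$(\theta,A)$-admissible} if \eqref{RBR} holds for every chain contained in $U$. It is \emph{admissible} if this happens for some such $\theta$ and $A$.
\end{definition}

\paragraph{Assumptions on the data:} Put $D:=\{(t,s)\in I\times I\colon s\le t\}$.
\begin{itemize}
\item[\HC1] There is $\rho\in\,]0,+\infty]$ such that every $C(t)$, $t\in I$, is $\rho$-uniformly prox-regular.
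\item[\HC2] (Right lower semicontinuity.) For $s<T$ and $y\in C(s)$, one has $d_{C(t)}(y)\to0$ as $t\downarrow s$.
\item[\HC3] (Relatively bounded retraction.) For each $(\bar t,\bar x)\in I\times\H$ there is $r>0$ such that the left box $]\bar t-r,\bar t[\,\times\B[\bar x,r]$ is admissible and, if $\bar x\in C(\bar t)$, so is the right box $[\bar t,\bar t+r[\,\times\B[\bar x,r]$.
\item[\Hf] The map $f\colon I\times\H\to\H$ is measurable in $t$, and $\|f(t,x)\|\le\beta(t)(1+\|x\|)$ with $\beta\in L^1(I)$. For each $R>0$, $f(t,\cdot)$ is $\kappa_R(t)$-Lipschitz on $R\B$, with $\kappa_R\in L^1(I)$.
\item[\Hg] The map $g\colon D\times\H\to\H$ is measurable in $(t,s)$, and $\|g(t,s,x)\|\le\sigma(t,s)(1+\|x\|)$ with $\sigma\in L^1(D)$. For each $R>0$, $g(t,s,\cdot)$ is $\mu_R(t,s)$-Lipschitz on $R\B$, with $\mu_R\in L^1(D)$.
\end{itemize}
The last two assumptions are those of \cite{Vilches}, except that $\mu_R$ may depend on $s$. For global bounds we use a uniform condition, which implies \HC2 and \HC3.
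\begin{itemize}
\item[\HC{u}] There are $r>0$, $\theta\in[0,1[$, $A\ge0$ and $\ell\in\,]0,\rho[$ such that, for each $\eta>0$, some partition $T_0=s_0<\dots<s_P=T$ has the following properties. All the sets $[s_{j-1},s_j[\,\times\B[\bar x,r]$, $\bar x\in\H$, are $(\theta,A)$-admissible, and
$$
\exc(C(s),C(t))\le\eta,\qquad\exc(C(s),C(s_j))\le\ell\qquad\text{for } s_{j-1}\le s\le t<s_j.
$$
\end{itemize}
For example, \HC{u} holds with $\theta=0$ and $A=v(T)-v(T_0)$ if
\begin{equation}\label{retraction}
\exc(C(s),C(t))\le v(t)-v(s)\quad\text{for } s\le t,
\end{equation}
where $v$ is nondecreasing and right-continuous with jumps less than $\rho$.

Each assumption on $C$ passes to $C+z$ when $z\colon I\to\H$ is continuous and of bounded variation. Indeed, replacing $y_i$ by $y_i-z(t_i)$ changes each sum in \eqref{RBR} by at most $\var(z;I)$. It is then enough to halve $r$, shorten the time intervals and slightly increase $\ell$. We therefore absorb the translation $z$ of \cite{Vilches} into $C$.

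For a right-continuous map $x$ of bounded variation, put $\|x\|_t:=\sup_{[T_0,t]}\|x\|$ and
$$
\F x(t):=f(t,x(t))+\int_{T_0}^tg(t,s,x(s))\,ds .
$$
This function is measurable, because $x$ is a uniform limit of step functions. For a.e.\ $t$,
\begin{equation}\label{F}
\|\F x(t)\|\le\gamma(t)(1+\|x\|_t),\qquad\|\F x(t)-\F y(t)\|\le L_R(t)\|x-y\|_t\ \text{ if } \|x\|_t,\|y\|_t\le R,
\end{equation}
where $\gamma(t):=\beta(t)+\int_{T_0}^t\sigma(t,s)ds$ and $L_R(t):=\kappa_R(t)+\int_{T_0}^t\mu_R(t,s)ds$ are integrable.

\begin{definition}
Let $J\subset I$ be a nontrivial interval containing $T_0$. A map $x\colon J\to\H$ with $x(T_0)=x_0$ is a \emph{solution} of \eqref{SP} if, on every $[T_0,b]\subset J$, it is a feasible path of $C$ with forcing $\F x$.
\end{definition}

We first solve the problem with a prescribed forcing. The construction is a variant of Moreau's catching-up algorithm \cite{Moreau} in which we project only when the distance to the set reaches a threshold.

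\begin{Lemma}\label{Local}
Assume \HC1 and \HC2. Let $0<r\le\min\{1,\rho\}$, $\theta\in[0,1[$, $A\ge0$ and $V_0:=(A+1)/(1-\theta)$. There is $\eta>0$, depending only on $r,\theta,A,\rho$, with the following property. Suppose that $[a,b]\subset I$, that $[a,b]\times\B[\bar x,r]$ is $(\theta,A')$-admissible with $A'\le A$, and that $x_a\in C(a)$ and $h\in L^1([a,b];\H)$ satisfy
$$
\|x_a-\bar x\|\le\eta,\qquad\|h\|_{L^1}\le\eta,\qquad d_{C(t)}(\bar x)\le\eta\ \text{ for all } t\in[a,b].
$$
Then there is a unique feasible path on $[a,b]$ with forcing $h$ and initial value $x_a$. It stays in $\B[\bar x,r]$, its jumps are at most $\rho/2$, and its reaction satisfies
\begin{equation}\label{vark}
\var(k;[a,b])\le\frac{A'+(1+\theta)\|h\|_{L^1}}{1-\theta}\le V_0 .
\end{equation}
\end{Lemma}
\begin{proof}
Uniqueness follows from Theorem~\ref{Comparison}. With $c:=c(1/2)$, choose $\eta\in\,]0,r/8]$ such that
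\begin{equation}\label{eta}
c\,e^{cV_0/\rho}\big(2\eta+\sqrt{\eta V_0}\big)\le r/8 .
\end{equation}
\textbf{Claim 1:} For each $\varepsilon\in\,]0,\eta]$ there is a path $x^\varepsilon\colon[a,b]\to\B[\bar x,r/4]$ with forcing $h$, initial value $x_a$ and jumps at most $r/2$, which satisfies \eqref{vark} and $d_{C(t)}(x^\varepsilon(t))\le\varepsilon$ for all $t$.\newline
\emph{Proof of Claim 1:} Start with $t_0:=a$ and $y_0:=x_a$. Suppose that $x^\varepsilon$ has been built on $[a,t_i]$, with values in $\B[\bar x,r/8]$ and $x^\varepsilon(t_i)=y_i\in C(t_i)$. Put
$$
\xi_i(t):=y_i+\int_{t_i}^th(s)\,ds,\qquad Z_i:=\{t\in[t_i,b]\colon d_{C(t)}(\xi_i(t))\ge\varepsilon\}.
$$
Then $\|\xi_i(t)-\bar x\|\le r/4$. If $Z_i$ is empty, we set $x^\varepsilon:=\xi_i$ on $[t_i,b]$ and stop.

Otherwise, let $t_{i+1}:=\inf Z_i$. By \HC2, the function $t\mapsto d_{C(t)}(\xi_i(t))$ is upper semicontinuous from the right. Hence $t_{i+1}\in Z_i$, and so $t_{i+1}>t_i$. Moreover,
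$$
\varepsilon\le\delta_{i+1}:=d_{C(t_{i+1})}(\xi_i(t_{i+1}))\le r/4+\eta\le r/2<\rho.
$$
We may thus set $x^\varepsilon:=\xi_i$ on $[t_i,t_{i+1}[$ and $x^\varepsilon(t_{i+1}):=y_{i+1}:=\proj_{C(t_{i+1})}(\xi_i(t_{i+1}))\in\B[\bar x,r]$. This defines a path on $[a,t_{i+1}]$ whose reaction consists of jumps of norms $\delta_1,\dots,\delta_{i+1}$. Writing $\eta_l:=\int_{t_{l-1}}^{t_l}\|h\|$, we have
$$
\delta_l\le d_{C(t_l)}(y_{l-1})+\eta_l,\qquad\|y_l-y_{l-1}\|\le\delta_l+\eta_l .
$$
Inequality \eqref{RBR} for the chain $(t_l,y_l)_{l=0}^{i+1}$ gives $(1-\theta)\sum_l\delta_l\le A'+(1+\theta)\|h\|_{L^1}$, which is the bound \eqref{vark}. We now compare $x^\varepsilon$ with the constant path $\bar x$. Theorem~\ref{Comparison} and \eqref{eta} show that $x^\varepsilon$ stays in $\B[\bar x,r/8]$ on $[a,t_{i+1}]$, so the construction can continue. Since $\delta_l\ge\varepsilon$, it stops after at most $V_0/\varepsilon$ projections. This proves Claim~1.

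\smallskip
Let $\varepsilon_j\downarrow0$, and let $k_j$ be the reaction of $x_j:=x^{\varepsilon_j}$. By Theorem~\ref{Comparison}, $(x_j)$ is a uniform Cauchy sequence. Its limit $x$ is a right-continuous selection of $C$ with jumps at most $r/2$. The maps $k_j$ converge uniformly to $k:=x_a+\int_a^\cdot h-x$, which therefore satisfies \eqref{vark}.

\smallskip\noindent
\textbf{Claim 2:} The map $x$ is a path.\newline
\emph{Proof of Claim 2:} Suppose first that $k$ jumps at $t$. For large $j$, the jump of $k_j$ at $t$ is nonzero, so it belongs to $N_{C(t)}(x_j(t))$. Passing to the limit in the definition of prox-regularity gives $k(t)-k(t-)\in N_{C(t)}(x(t))$.

By Helly's theorem, we may assume that $\psi_j(t):=\var(k_j;[a,t])$ converges pointwise to a nondecreasing function $\psi$. Let $\nu$ be the Stieltjes measure of $\psi$. Since $\|k(s)-k(t)\|\le\psi(s)-\psi(t)$ for $t\le s$, we have $|dk|\le\nu$, and we can write $dk=\zeta\nu$. Let $t\in\,]a,b[$ be a continuity point of $\psi$ at which the formula of Proposition~\ref{BV}(b) holds, and let $y\in C(t)$. By \eqref{P}, for $s>t$,
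$$
\langle k_j(s)-k_j(t),y-x(t)\rangle\le(\psi_j(s)-\psi_j(t))\sup_{t<\tau\le s}\Big(\|x_j(\tau)-x(t)\|+d_{C(\tau)}(y)+\frac2\rho\|y-x_j(\tau)\|^2\Big).
$$
Let $j\to\infty$, divide by $\nu([t,s])$, and let $s\downarrow t$ through continuity points of $\psi$. The right continuity of $x$ and \HC2 give $\langle\zeta(t),y-x(t)\rangle\le\frac2\rho\|y-x(t)\|^2$. Thus $\zeta(t)\in N_{C(t)}(x(t))$. The times not yet treated lie in a $\nu$-null set or in a countable set of continuity points of $k$. They form a $|dk|$-null set, which proves Claim~2.
\end{proof}

We can now state our main existence result. As in \cite{Vilches}, the memory is handled by a fixed point argument.

\begin{Theorem}\label{Existence}
Assume \HC1, \HC2, \HC3, \Hf{} and \Hg, and let $x_0\in C(T_0)$.
\begin{itemize}
\item[(a)] Problem \eqref{SP} has a solution $x$ of which every other solution is a restriction. Its domain is either $I$ or an interval $[T_0,t^*[$ with $T_0<t^*\le T$.
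\item[(b)] If a solution on an interval $[T_0,t^*[$ has a limit $\bar x$ at $t^*$, then it has finite variation on that interval. It extends to a solution on $[T_0,t^*]$ whenever $d_{C(t^*)}(\bar x)<\rho$.
\item[(c)] If \HC{u} holds, then $x$ is defined on $I$ and its jumps are at most $\ell$. Moreover, there is $\alpha$, depending only on $C$, such that
\begin{equation}\label{bound}
1+\|x_0\|+\var(x;[T_0,t])\le(1+\|x_0\|+\alpha)\exp\Big(\alpha\int_{T_0}^t\gamma(s)\,ds\Big)\quad\text{for all } t\in I.
\end{equation}
\item[(d)] If \eqref{retraction} holds on a compact subinterval of the domain of $x$, with $v$ absolutely continuous, then $x$ is absolutely continuous on it and $\|\dot x-\F x\|\le\|\F x\|+\dot v$ a.e.\ there.
\end{itemize}
\end{Theorem}
\begin{proof}
Subsets of admissible sets are admissible, so we always take $r\le\min\{1,\rho\}$.

\smallskip\noindent
\textbf{Claim 1:} Assertion (a) holds.\newline
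\emph{Proof of Claim 1:} Let $x_1$ and $x_2$ be solutions on $[T_0,b]$. By Theorem~\ref{Comparison} with $\varepsilon=0$ and by \eqref{F}, there are $K$ and $R$ such that $\|x_1-x_2\|_t\le K\int_{T_0}^tL_R(s)\|x_1-x_2\|_s\,ds$ for $t\le b$. Hence $x_1=x_2$.

Next, let $x$ be a solution on $[T_0,a]$ with $a<T$, or just the initial value if $a=T_0$. Take an admissible right box of radius $r$ at $(a,x(a))$, and let $\eta$ and $V_0$ be given by Lemma~\ref{Local}. Put $R:=\|x\|_a+1$ and $K:=ce^{2cV_0/\rho}$ with $c=c(1/2)$. By \HC2, we can choose $b\in I\,\cap\,]a,a+r[$ such that
$$
d_{C(t)}(x(a))\le\eta\ \text{ on } [a,b],\qquad(1+R)\int_a^b\gamma\le\eta,\qquad K\int_a^bL_R\le\frac12 .
$$
For $h$ in the closed ball of radius $\eta$ of $L^1([a,b];\H)$, let $x_h$ be the extension of $x$ by the path of Lemma~\ref{Local}. Then $\|x_h\|_b\le R$, and $\|x_h-x_{h'}\|_b\le K\|h-h'\|_{L^1}$ by Theorem~\ref{Comparison}. By \eqref{F}, the map $h\mapsto\F x_h|_{[a,b]}$ is a contraction of that ball into itself. Its fixed point gives a solution on $[T_0,b]$. The union of all solutions therefore has the properties in (a).

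\smallskip\noindent
\textbf{Claim 2:} Let $x$ be a bounded solution on $[T_0,t^*[$. Suppose that, as $t\uparrow t^*$, it has a cluster point $\bar x$ with $d_{C(t)}(\bar x)\to0$. Then the conclusions of (b) hold. In particular, (b) is true.\newline
\emph{Proof of Claim 2:} By \eqref{F}, $\F x$ is integrable on $[T_0,t^*[$. Take an admissible left box of radius $r$ at $(t^*,\bar x)$, with the corresponding $\eta$ and $V_0$. Choose $a>t^*-r$ in the domain of $x$ such that
$$
\|x(a)-\bar x\|\le\eta,\qquad\int_a^{t^*}\|\F x\|\le\eta,\qquad d_{C(t)}(\bar x)\le\eta\ \text{ on } [a,t^*[.
$$
By Lemma~\ref{Local}, the reaction $k$ of $x$ satisfies $\var(k;[a,b])\le V_0$ for all $b\in\,]a,t^*[$. Hence $x$ has finite variation and tends to $\bar x$. If $d_{C(t^*)}(\bar x)<\rho$, setting $x(t^*):=\proj_{C(t^*)}(\bar x)$ gives a solution on $[T_0,t^*]$.

\smallskip\noindent
\textbf{Claim 3:} Assertion (c) holds.\newline
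\emph{Proof of Claim 3:} Apply Lemma~\ref{Local} to the constants of \HC{u}, decreasing $\eta$ so that $\eta\le\ell$, and take the corresponding partition. A compact interval $J\subset[s_{j-1},s_j[$ in the domain of $x$ splits into at most $1+\eta^{-1}\int_J\|\F x\|$ intervals $[a,b]$ with $\int_a^b\|\F x\|\le\eta$. On each of them, Lemma~\ref{Local} applies with $\bar x=x(a)$ and gives $\var(k;[a,b])\le V_0$. By \eqref{jump}, all jumps of $x$, including those at the points $s_j$, are at most $\ell$. Thus, for $t$ in the domain of $x$,
$$
\var(x;[T_0,t])\le P(V_0+\ell)+\Big(1+\frac{V_0}\eta\Big)\int_{T_0}^t\gamma(s)(1+\|x\|_s)\,ds .
$$
Gronwall's inequality gives \eqref{bound} on that domain, with $\alpha:=\max\{P(V_0+\ell),1+V_0/\eta\}$. If the domain were $[T_0,t^*[$, then $x(t^*-)$ would exist and would lie within distance $\ell<\rho$ of $C(t^*)$. By (b), this contradicts maximality.

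\smallskip\noindent
\textbf{Claim 4:} Assertion (d) holds.\newline
\emph{Proof of Claim 4:} For $s<t$ in the given subinterval, the set $[s,t]\times\H$ is $(0,v(t)-v(s))$-admissible. If $t-s$ is small enough, Lemma~\ref{Local} applies with $\theta=0$, $A=1$, $A'=v(t)-v(s)$ and $\bar x=x(s)$. It gives $\var(k;[s,t])\le v(t)-v(s)+\int_s^t\|\F x\|$, which proves the claim.
\end{proof}

If $C$ satisfies \eqref{classical} and $z$ is absolutely continuous, then $C+z$ satisfies \eqref{retraction} with the function $\int_{T_0}^\cdot(|\dot v|+\|\dot z\|)$. By (c) and (d), there is then a unique absolutely continuous solution on $I$, and
$$
\|\dot x(t)\|\le2\gamma(t)(1+\|x\|_t)+|\dot v(t)|+\|\dot z(t)\|\quad\text{a.e.}
$$
With Gronwall's inequality, this recovers \cite[Theorem~4.1]{Vilches}, including its bounds.

\subsection{Necessity of the assumptions on the motion}

We first rewrite \eqref{RBR} as a stability property of the catching-up algorithm. For a chain in $\R\times\B[\bar x,r]$ with $r\le\rho/4$, we put
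\begin{equation}\label{notation}
p_i:=\proj_{C(t_i)}(y_{i-1}),\qquad n_i:=y_{i-1}-p_i,\qquad d_i:=\|n_i\|\le2r,\qquad e_i:=\|y_i-p_i\|\le4r .
\end{equation}
Thus $e_i$ is the error made in the $i$th projection.

\begin{Lemma}\label{Errors}
Assume \HC1, and let $U\subset\R\times\B[\bar x,r]$ with $r\le\rho/4$. Then $U$ is admissible if and only if there is $B\ge0$ such that
\begin{equation}\label{inexact}
\sum_id_i\le B\Big(1+\sum_ie_i\Big)\quad\text{for every chain in } U.
\end{equation}
In this case, $\theta$ and $A$ can be chosen to depend only on $B$.
\end{Lemma}
\begin{proof}
Since $\|y_i-y_{i-1}\|\le d_i+e_i$, inequality \eqref{RBR} implies \eqref{inexact}. Conversely, prox-regularity and $d_i\le\rho/2$ give
$$
\|y_i-y_{i-1}\|^2=d_i^2+e_i^2-2\langle n_i,y_i-p_i\rangle\ge d_i^2+e_i^2/2 .
$$
Let $\tau:=1/(1+2B^2)$, so that $(1-\tau)^2+2\tau^2B^2=1-\tau$. By \eqref{inexact} and the Cauchy--Schwarz inequality,
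\[
\sum_id_i\le\tau B+\sum_i\big((1-\tau)d_i+\tau Be_i\big)\le B+\sqrt{1-\tau}\sum_i\|y_i-y_{i-1}\|.\qedhere
\]
\end{proof}

A \emph{clock} is a nondecreasing right-continuous map $\varphi\colon I\to I$.

\begin{Theorem}\label{Necessity}
Under \HC1, the following are equivalent.
\begin{itemize}
\item[(i)] Assumptions \HC2 and \HC3 hold.
\item[(ii)] For every clock $\varphi$, every $x_0\in C(\varphi(T_0))$ and all $f,g$ satisfying \Hf{} and \Hg, assertions (a) and (b) of Theorem~\ref{Existence} hold for the moving set $C\circ\varphi$.
\item[(iii)] The same is true for the particular data $g\equiv0$ and $f(t,x)=h(t)$, with $h\in L^1(I;\H)$ arbitrary.
\end{itemize}
\end{Theorem}
\begin{proof}
Assume (i). Right continuity of $\varphi$ transfers \HC2 and the condition on right boxes to $C\circ\varphi$. To the left of a time $\bar t$, there are two possibilities. Either $\varphi$ is eventually constant, and the left side of \eqref{RBR} vanishes. Or, for each $r>0$, it maps some $]\bar t-r',\bar t[$ into $]\varphi(\bar t-)-r,\varphi(\bar t-)[$. Thus $C\circ\varphi$ satisfies \HC3, and Theorem~\ref{Existence} gives (ii). Clearly (ii) implies (iii).

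Assume (iii). For $s<T$ and $y\in C(s)$, take $\varphi(t):=\min\{T,s+t-T_0\}$ and $x_0:=y$. Right continuity of the solution gives \HC2.

Suppose that \HC3 fails at $(\bar t,\bar x)$. Then either no left box is admissible (the \emph{left case}), or $\bar x\in C(\bar t)$ and no right box is admissible (the \emph{right case}). Denote by $U_r$ the corresponding box of radius $r$.

\smallskip\noindent
\textbf{Claim 1:} For $r\le\min\{1,\rho\}/8$, the box $U_r$ contains a chain whose times differ from $\bar t$ and which satisfies $1\le\sum d_i\le2$ and $\sum e_i\le r$.\newline
\emph{Proof of Claim 1:} By Lemma~\ref{Errors}, some chain in $U_r$ violates \eqref{inexact} with $B=1+4/r$. Deleting its initial points with $t_i=\bar t$, if there are any, lowers $\sum d_i$ by at most $2r\le1$. The remaining chain satisfies $\Lambda:=\sum d_i>\frac4r(1+\sum e_i)$. Group its steps into consecutive blocks, closing a block as soon as its sum of $d_i$ reaches $1$. Each closed block has sum in $[1,2]$, and there are at least $(\Lambda-1)/2\ge\Lambda/4$ of them. One of them has total error at most $4\sum e_i/\Lambda\le r$, which proves Claim~1.

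\smallskip
Fix any $r_1\in\,]0,\min\{1,\rho\}/8]$. Recursively, let $\Gamma_j\subset U_{r_j}$ be a chain given by Claim~1, with $m_j$ steps, and choose
$$
0<r_{j+1}\le\min\{r_j/2,(jm_j)^{-2}\}
$$
smaller than the distance from $\bar t$ to the times of $\Gamma_j$. Joining these chains in the order of time, we get an infinite sequence $(t_i,y_i)$, indexed by $i\ge0$ in the left case and by $i\le0$ in the right case. It tends to $(\bar t,\bar x)$ as $|i|\to\infty$. The step linking $\Gamma_j$ and $\Gamma_{j+1}$ has $d_i\le2r_j$ and $e_i\le4r_j$. Hence the errors of the chains $\Gamma_l$, $l\ge j$, and of the links between them add up to at most $10r_j$.

We now realize this sequence by a clock and a forcing.
\begin{itemize}
\item In the left case, take strictly increasing times $s_i$ with $s_0=T_0$ and $s_i\to T$. Put $p_0:=y_0$ and $\varphi(T):=\bar t$.
\item In the right case, take strictly increasing times $s_i$, $i\le1$, with $s_1=T$ and $s_i\to T_0$ as $i\to-\infty$. Put $\varphi(T_0):=\bar t$ and $\varphi(T):=t_0$.
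\end{itemize}
In both cases, setting $\varphi:=t_i$ on $[s_i,s_{i+1}[$ defines a clock. By Proposition~\ref{prox}(b), the projection of the segment $[p_i,y_i]$ onto $C(t_i)$ is a Lipschitz arc from $p_i$ to $y_i$ of length at most $2e_i$. Let $x$ run through this arc during the first half of $[s_i,s_{i+1}[$ and rest at $y_i$ during the second half. Put $h:=\dot x$ a.e. Then $h\in L^1(I;\H)$, and $x$ is a feasible path of $C\circ\varphi$ with forcing $h$ on every compact subinterval of $\bigcup_i[s_i,s_{i+1}[$. Its reaction consists of the jumps $n_i$ at the times $s_i$.

In the left case, $x$ is a solution on $[T_0,T[$ that tends to $\bar x$ and has variation at least $\sum d_i=\infty$. This contradicts (b). It remains to contradict (a) in the right case.

\smallskip\noindent
\textbf{Claim 2:} In the right case, the problem with forcing $h$ has no solution starting from $\bar x$.\newline
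\emph{Proof of Claim 2:} Let $\tilde x$ be such a solution on $[T_0,b]$. Let $\tau_j$ be a time at which $x$ rests at the last point of $\Gamma_j$, so that $\tau_j\downarrow T_0$. Below, $j$ is large and $K$ denotes constants independent of $j$.

On $[T_0,\tau_{j+1}]$ we have $d_{C(\varphi(t))}(\bar x)\le r_{j+1}$ and $\int\|h\|\le20r_{j+1}$. Comparing $\tilde x$ with the constant path $\bar x$ by Theorem~\ref{Comparison}, and using $\|x(\tau_{j+1})-\bar x\|\le r_{j+1}$, we get
$$
\|\tilde x(\tau_{j+1})-x(\tau_{j+1})\|\le K\sqrt{r_{j+1}}\le K/(jm_j).
$$
On $[\tau_{j+1},\tau_j]$, the reaction of $x$ has variation at most $3$. A second use of Theorem~\ref{Comparison} gives $\|\tilde x-x\|\le K/(jm_j)$ on this interval. During it, $x$ visits the points of $\Gamma_j$ in order, and these satisfy $\sum\|y_i-y_{i-1}\|\ge\sum d_i\ge1$. Therefore $\var(\tilde x;[\tau_{j+1},\tau_j])\ge1-2K/j$. Summing over $j$ contradicts the bounded variation of $\tilde x$.
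\end{proof}

For compact sets, the characterization is global in time.

\begin{corollary}\label{Compact}
Let $C$ satisfy \HC1, have compact values and be Hausdorff continuous. Then \HC3 holds if and only if the problem driven by $C\circ\varphi$ has a unique solution on $I$ for all $f,g$ satisfying \Hf{} and \Hg, every $x_0\in C(\varphi(T_0))$, and every clock $\varphi$ with $\exc(C(\varphi(t-)),C(\varphi(t)))<\rho$ for all $t>T_0$.
\end{corollary}
\begin{proof}
Assumption \HC2 is automatic, and the graph of $C$ is compact. Assume \HC3. A solution on $[T_0,t^*[$ is bounded and has a cluster point $\bar x\in C(\varphi(t^*-))$, with $d_{C(\varphi(t))}(\bar x)\to0$ as $t\uparrow t^*$. By Claim~2 in the proof of Theorem~\ref{Existence}, it extends to $t^*$. Thus the maximal solution is global.

If \HC3 fails, consider the clock and the forcing built in the proof of Theorem~\ref{Necessity}. The clock takes values in $[\bar t-r_1,\bar t+r_1]$, so it meets the condition on jumps for small $r_1$. In the right case there is no solution. In the left case, a solution on $I$ would coincide on $[T_0,T[$ with a map of infinite variation, which is impossible.
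\end{proof}

\section{Continuous dependence on the data}\label{sec-dep}

In \cite[Theorem~5.1]{Vilches}, the moving set is perturbed by translations. We allow perturbations in the Hausdorff distance, and obtain one estimate that is Lipschitz in $(x_0,f,g)$ and H\"older in $C$.

\begin{Theorem}\label{Dependence}
For $i=1,2$, let $C_i$ satisfy \HC1 and \HC{u} with the same $\rho$ and $\ell$, and let $f_i,g_i$ satisfy \Hf{} and \Hg{} with the same $\beta,\sigma,\kappa_R,\mu_R$. Let $x_i$ be the solution starting from $x_0^i\in C_i(T_0)$, and let $\alpha$ be the larger of the two constants in \eqref{bound}. Put
$$
R:=\big(1+\max_i\|x_0^i\|+\alpha\big)e^{\alpha\|\gamma\|_{L^1}},\qquad V:=2R(1+\|\gamma\|_{L^1}),\qquad K:=c\,e^{cV/\rho},
$$
where $c=c(\max\{1/2,\ell/\rho\})$. Suppose that the Hausdorff distance between $C_1(t)$ and $C_2(t)$ is at most $\varepsilon\le\rho$ for all $t$, and that $\Delta_f\in L^1(I)$ and $\Delta_g\in L^1(D)$ satisfy
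$$
\|f_1(t,y)-f_2(t,y)\|\le\Delta_f(t),\qquad\|g_1(t,s,y)-g_2(t,s,y)\|\le\Delta_g(t,s)\qquad\text{for } y\in R\B.
$$
Then, for all $t\in I$,
$$
\|x_1-x_2\|_t\le K\Big(\|x_0^1-x_0^2\|+\|\Delta_f\|_{L^1}+\|\Delta_g\|_{L^1}+\sqrt{\varepsilon V}\Big)\exp\Big(K\int_{T_0}^tL_R(s)\,ds\Big).
$$
\end{Theorem}
\begin{proof}
Let $h_i$ be the forcing of $x_i$. By \eqref{bound} and \eqref{F}, we have $1+\|x_i\|_T\le R$, $\var(x_i;I)\le R$ and $\|h_i\|_{L^1}\le R\|\gamma\|_{L^1}$. Thus the variations of the two reactions add up to at most $V$. Also,
$$
\int_{T_0}^t\|h_1-h_2\|\le\|\Delta_f\|_{L^1}+\|\Delta_g\|_{L^1}+\int_{T_0}^tL_R(s)\|x_1-x_2\|_s\,ds .
$$
Apply Theorem~\ref{Comparison} on $[T_0,t]$, and then Gronwall's inequality.
\end{proof}

\section{Sweeping processes driven by sets of infinite retraction}\label{sec-app}

We now give verifiable criteria for \eqref{RBR}. We enclose $C(t)$ in a set $S(t)$ whose motion is controlled on one side only. The remaining constraints may move arbitrarily, provided that their normals point into a common direction $u$.

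\begin{Theorem}\label{Criteria}
Let $C$ and $S$ satisfy \HC1 with the same $\rho$, and let $C(t)\subset S(t)$ for all $t$. Let $J\subset I$ be an interval, $v\colon I\to\R$ nondecreasing, $u,\bar x\in\H$, $r>0$ and $E\subset\H$ a finite-dimensional subspace. Put $C_r(t):=C(t)\cap\B[\bar x,3r]$. There is $\varepsilon_E>0$, depending only on $\dim E$, such that $J\times\B[\bar x,r]$ is admissible in each of the following cases, where the inequalities are required for all $s\le t$ in $J$, $x\in C_r(t)$ and $n\in N_{C(t)}(x)$.
\begin{itemize}
\item[(a)] One has $r\le\rho/16$ and
$$
\exc(C_r(s),S(t))\le v(t)-v(s),\qquad\dist(n,N_{S(t)}(x))\le\langle u,n\rangle+\tfrac12\|n\| .
$$
\item[(b)] One has $r\le\varepsilon_E\rho$ and
$$
\exc(C_r(t),S(s))\le v(t)-v(s),\qquad\dist(n,N_{S(t)}(x))+\dist(n,E)\le\langle u,n\rangle+\varepsilon_E\|n\| .
$$
\end{itemize}
The constants $\theta$ and $A$ depend only on $r$, $\dim E$ and upper bounds for $\|u\|$ and $\bar v:=v(T)-v(T_0)$.
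\end{Theorem}
\begin{proof}
Take a chain $(t_i,y_i)_{i=0}^m$ in the box. By Lemma~\ref{Errors}, it suffices to prove \eqref{inexact}. With the notation \eqref{notation}, we have $p_i\in C_r(t_i)$ and $n_i\in N_{C(t_i)}(p_i)$. Since $\sum n_i=y_0-y_m+\sum(y_i-p_i)$,
\begin{equation}\label{telescope}
\sum_i\langle u,n_i\rangle\le\|u\|\Big(2r+\sum_ie_i\Big).
\end{equation}

(a) Let $n_i'$ be the projection of $n_i$ onto the closed convex cone $N_{S(t_i)}(p_i)$. Then $\|n_i'\|^2=\langle n_i',y_{i-1}-p_i\rangle$, so \eqref{P} gives
$$
\|n_i'\|\le v(t_i)-v(t_{i-1})+2d_i^2/\rho\le v(t_i)-v(t_{i-1})+d_i/4 .
$$
On the other hand, $d_i\le\|n_i'\|+\langle u,n_i\rangle+d_i/2$. Hence $d_i\le4(v(t_i)-v(t_{i-1}))+4\langle u,n_i\rangle$, and \eqref{inexact} follows from \eqref{telescope}.

(b) Let $\lambda$ and $M$ be given by Lemma~\ref{Length} for $X=E\times\R$. Put $K:=4/\lambda$ and $\varepsilon_E:=1/(2MK)\le\lambda/64$. We lift the chain to $X$, storing all defects in the last coordinate.

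Let $\xi_0,\dots,\xi_{2m}$ be the points $y_0,p_1,y_1,\dots,p_m,y_m$, and let $\tau_0,\dots,\tau_{2m}$ be the times $t_0,t_1,t_1,\dots,t_m,t_m$. Then $\xi_l\in C_r(\tau_l)$. Denote by $\pi$ and $\pi^\perp$ the orthogonal projections onto $E$ and $E^\perp$. For $l\ge1$, put
$$
\zeta_l:=\xi_{l-1}-\xi_l,\qquad b_l:=\dist(\zeta_l,N_{S(\tau_l)}(\xi_l))+\|\pi^\perp\zeta_l\|,
$$
and for $l\ge0$, put
$$
a_l:=v(\tau_l)+b_1+\dots+b_l,\qquad w_l:=(\pi\xi_l,Ka_l)\in X.
$$
For $l<j$, we have
\begin{equation}\label{lift}
v(\tau_j)-v(\tau_l)+\|\pi^\perp(\xi_j-\xi_l)\|\le a_j-a_l\le\frac{\|w_j-w_l\|}K,\quad\text{and so}\quad\|\xi_j-\xi_l\|\le\|w_j-w_l\| .
\end{equation}
Moreover, $b_l\le\|w_l-w_{l-1}\|/K$.

Let $1\le l<j$, and let $\zeta_l'$ be the projection of $\zeta_l$ onto $N_{S(\tau_l)}(\xi_l)$, so that $\|\zeta_l'\|\le\|\zeta_l\|$. Since $(a_l)$ is nondecreasing, the last coordinate contributes a nonpositive term to the first inner product below. By \eqref{P}, \eqref{lift} and $\|\xi_j-\xi_l\|\le6r$,
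\begin{align*}
\langle w_{l-1}-w_l,w_j-w_l\rangle&\le\langle\pi\zeta_l,\xi_j-\xi_l\rangle\le\langle\zeta_l',\xi_j-\xi_l\rangle+b_l\|\xi_j-\xi_l\|\\
&\le\|\zeta_l\|\Big(v(\tau_j)-v(\tau_l)+\frac{12r}\rho\|\xi_j-\xi_l\|\Big)+b_l\|\xi_j-\xi_l\|\\
&\le\Big(\frac2K+\frac{12r}\rho\Big)\|w_{l-1}-w_l\|\,\|w_j-w_l\| .
\end{align*}
The constant is at most $\lambda$, so Lemma~\ref{Length} applies and gives
$$
\sum_id_i\le\sum_l\|w_l-w_{l-1}\|\le M\|w_{2m}-w_0\|\le M\Big(2r+K\bar v+K\sum_lb_l\Big).
$$
Finally, $b_{2i}\le2e_i$, and $b_{2i-1}\le\langle u,n_i\rangle+\varepsilon_Ed_i$ by assumption. As $MK\varepsilon_E=1/2$, the terms $d_i$ on the right can be absorbed. Then \eqref{telescope} yields \eqref{inexact}.
\end{proof}

Following \cite{RS}, we call $C$ \emph{excess-continuous} if $\sup\{\exc(C(s),C(t))\colon0\le t-s\le\delta\}\to0$ as $\delta\downarrow0$. Every Hausdorff continuous moving set has this property. Case (ii) below extends \cite[Theorem~3.1]{RS} to the Volterra process. Case (i) needs neither interior points nor a bound on the retraction.

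\begin{corollary}\label{Concrete}
Assume \HC1, \Hf{} and \Hg. Let $C$ be excess-continuous and satisfy one of the following conditions.
\begin{itemize}
\item[(i)] (Bounded expansion.) One has $\dim\H<\infty$, and there is a nondecreasing $v\colon I\to\R$ such that
$$
C(t)\subset C(s)+(v(t)-v(s))\B\quad\text{for } s\le t.
$$
\item[(ii)] (Uniform interior cone.) There are $R_1,R_2>0$ such that, for every $t$ and every boundary point $y$ of $C(t)$, the set $C(t)$ contains the convex hull of $\{y\}\cup\B[p,R_1]$ for some $p\in\B[y,R_2]$.
\end{itemize}
Then \HC{u} holds. Consequently, for each $x_0\in C(T_0)$, problem \eqref{SP} has a unique solution on $I$. This solution is continuous and satisfies \eqref{bound}, and Theorem~\ref{Dependence} applies to it.
\end{corollary}
\begin{proof}
By excess-continuity, the bounds on the excess in \HC{u} hold for all fine partitions, and \eqref{jump} excludes jumps. It remains to check admissibility with uniform constants. In case (i), apply Theorem~\ref{Criteria}(b) with $S=C$, $E=\H$, $u=0$, $J=I$ and $r=\min\{1,\varepsilon_E\rho\}$.

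In case (ii), let $\tau\in\,]0,1]$ and $r:=\tau^2$. Let $J$ be an interval on which $\exc(C(s),C(t))\le r$ for $s\le t$. Take $s\le t$ in $J$, a boundary point $y\in\B[\bar x,3r]$ of $C(s)$ with its associated point $p$, and a unit normal $n$ to $C(t)$ at $x\in C_r(t)$. Applying \eqref{P} to the point $y+\tau(p+R_1n-y)\in C(s)$, we get
$$
\tau\big(R_1-\langle n,y-p\rangle\big)\le7r+\frac2\rho(6r+\tau R_1+\tau R_2)^2 .
$$
Fix $\tau$, depending only on $R_1,R_2,\rho$, so that the right side is at most $\tau R_1/2$ and $r\le\rho/16$. Then $u:=2(y-p)/R_1$ has norm at most $2R_2/R_1$, and $\|n\|\le\langle u,n\rangle$ for all normals at points of $C_r(t)$ with $t\in J$, $t\ge s$.

Nonzero normals occur only at boundary points. Take for $s$ the first time in $J$ at which the boundary meets $\B[\bar x,3r]$. If the infimum of these times is not attained, take a weak cluster point of the vectors $u$ as $s$ decreases to it. If there is no such time, take $u=0$. In all cases we obtain one vector $u$ valid on the whole of $J$, and Theorem~\ref{Criteria}(a) applies with $S\equiv\H$.
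\end{proof}

Condition (i) holds with $v=0$ for every decreasing family in finite dimension. The next example shows that the conclusion may then be an absolutely continuous solution even though the retraction is infinite. It adapts a polygonal construction of Bolte, Daniilidis, Ley and Mazet \cite{BDLM}.

\begin{example}
Let $\H=\R^2$, $r_0:=1$, $m_j:=\lceil3/r_j\rceil$ and $r_{j+1}:=r_j\cos(\pi/m_j)$. Then $r_j\to0$, since otherwise $(m_j)$ would be bounded and $(r_j)$ would decay geometrically. From the disc $r_j\B$, remove one at a time the $m_j$ caps outside an inscribed regular $m_j$-gon, and then pass to the disc $r_{j+1}\B$. Each removal produces an excess of at least $r_j-r_{j+1}$. Since $\prod_jr_{j+1}/r_j=0$,
$$
\sum_jm_j(r_j-r_{j+1})\ge3\sum_j\Big(1-\frac{r_{j+1}}{r_j}\Big)=\infty .
$$
Interpolate between consecutive sets by Minkowski convex combinations, on intervals accumulating at $T$, and put $C(T):=\{0\}$. This moving set is convex, decreasing, Hausdorff continuous, and locally Lipschitz on $[T_0,T[$. Its retraction is infinite in every neighborhood of $(T,0)$, and $C(T)$ has empty interior.

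Let $z$ be absolutely continuous. By Corollary~\ref{Concrete}(i), the problem driven by $C+z$ has a unique solution on $I$, continuous and of bounded variation. By Theorem~\ref{Existence}(d), it is locally absolutely continuous on $[T_0,T[$. Hence it is absolutely continuous on $I$.
\end{example}

\begin{example}
Let $R\colon I\to[1,\infty[$ be continuous and of bounded variation, and let $\omega\colon I\to[-\frac12,\frac12]$ be continuous with infinite variation on every interval. In $\R^3$, put
$$
S(t):=\{x\colon\|x\|=R(t)\},\qquad C(t):=\{x\in S(t)\colon x_3\ge\omega(t)\}.
$$
All the sets $C(t)$ have empty interior. Since $\exc(C(s),C(t))\ge\omega(t)-\omega(s)$, the retraction is infinite on \emph{every} interval.

The normals at $x$ are $n=a\,x/\|x\|-(0,0,b)$ with $a\in\R$ and $b\ge0$, where $b=0$ unless $x_3=\omega(t)$. They satisfy $|a|\le2\|n\|$ and $\langle n,y-x\rangle\le\frac{|a|}2\|y-x\|^2$ for $y\in C(t)$, so \HC1 holds with $\rho=1/2$. Away from the poles, let $u(x)$ be the unit tangent vector pointing down the meridian. Then $\dist(n,N_{S(t)}(x))=\langle u(x),n\rangle$. Thus Theorem~\ref{Criteria}(a) applies near each point $(\bar t,\bar x)$ of the graph, with $v=\var(R;[T_0,\cdot])$. One takes $u=u(\bar x)$ if $\bar x_3=\omega(\bar t)$, and $u=0$ otherwise. By Corollary~\ref{Compact}, problem \eqref{SP} has a unique solution on $I$.
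\end{example}

The restriction on the dimension in Corollary~\ref{Concrete}(i) cannot be removed.

\begin{proposition}
If $\dim\H=\infty$, there are a decreasing, Hausdorff continuous moving set with closed convex values and a point $x_0\in C(T_0)$ such that \eqref{SP}, with $f\equiv g\equiv0$, has no solution on any interval.
\end{proposition}
\begin{proof}
Let $(u_j)_{j\ge1}$ be orthonormal and put $\tau_j:=T_0+(T-T_0)/j$. Let $a_j$ be the continuous function that vanishes up to $\tau_{j+1}$, is affine on $[\tau_{j+1},\tau_j]$, and equals $1/j$ from $\tau_j$ on. Put
$$
a(t):=\sum_ja_j(t)u_j,\qquad C(t):=\{x\colon\langle x,u_j\rangle\ge a_j(t)\text{ for all } j\}=a(t)+C(T_0).
$$
The map $a$ is continuous, and it is a feasible path with zero forcing on every $[s,T]$ with $s>T_0$. Let $x$ be a solution on $[T_0,b]$ with $x_0=0$. Theorem~\ref{Comparison} with $\rho=\infty$ gives $\sup_{[s,b]}\|x-a\|\le c\|x(s)-a(s)\|$, which tends to $0$ as $s\downarrow T_0$. Thus $x=a$. But $a$ has infinite variation on $[T_0,b]$, because $\sum1/j=\infty$.
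\end{proof}

\section{Concluding remarks}

We have shown that right lower semicontinuity and relatively bounded retraction are exactly what a prox-regular moving set needs for the Volterra sweeping process to be well posed under every clock. The memory enters only through \eqref{F}, so the proofs apply to any nonanticipative operator satisfying those two inequalities.

Two questions are left open. Our necessity proof uses clocks with jumps, and we do not claim that \HC3 follows from well-posedness for the identity clock alone. A geometric description of that weaker property would be of interest. Also, Theorem~\ref{Existence}(d) gives only a sufficient condition for absolute continuity, and we do not know a characterization of the moving sets for which all solutions are absolutely continuous.

\end{document}
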